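# Attractive Gaussian Markov Random Fields for Discrete Optimization via Simulation: Lower Bounds for Every Neighborhood Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the Gaussian Markov random field (GMRF) framework of Salemi, Song, Nelson and Staum can gain from a different neighborhood structure. We allow any graph, any weights and any auxiliary nodes, provided the field is attractive: its precision matrix has nonpositive off-diagonal entries and nonnegative row sums. On an $N\times N$ square of solutions, let $\varepsilon$ be the largest prior variance of the difference between adjacent solutions, and let $\sigma^2$ be the smallest such variance between solutions on opposite sides. We prove that $\sigma^2/\varepsilon\le C\log N$, an order that the nearest-neighbor model already attains. We also show that a large ratio makes inference expensive. With a constant prior mean and independent simulations, until $\exp(c\sigma^2/\varepsilon)$ solutions have been simulated, every solution has conditional expected optimality gap at least $c\sigma^2/\sqrt{\varepsilon}$ minus the spread of the prior and sample means. The exponent is sharp up to a constant factor. In three dimensions, we construct an attractive GMRF whose ratio is within a factor $O(\log\log N)$ of the bound.

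## 1 Introduction

Many decisions in operations research are integer ordered and can be evaluated only by stochastic simulation. When there are too many feasible solutions to simulate them all, any claim about optimality rests on a model relating the simulated solutions to the others. A useful model should regard adjacent solutions as similar while allowing distant ones to differ. In this paper we determine how well an important class of models for discrete optimization via simulation (DOvS) can do both.

Salemi et al. [2015] represent the objective function by a Gaussian Markov random field (GMRF) with nonnegative conditional correlations. Their Gaussian Markov Improvement Algorithm (GMIA) is guided and stopped by complete expected improvement (CEI), which depends on the variance of the difference between two solutions. They adopt the nearest-neighbor graph for computational reasons, and point to other neighborhoods as a possible enhancement. Subsequent work has concentrated on computation and dimension; see Semelhago et al. [2021] and Li and Song [2024].

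Limitations of particular GMRFs are familiar in spatial statistics. Besag and Kooperberg [1995] discuss the difficulty of obtaining high correlations from conditional autoregressions, and Paciorek [2013] compares nearest-neighbor models with continuous fields. GMRFs whose conditional correlations take both signs can approximate continuous fields well [Rue and Tjelmeland, 2002, Lindgren et al., 2011]. These results leave open whether a sufficiently elaborate graph could do so with nonnegative conditional correlations.

For the attractive GMRFs defined in Section 2, variances of differences are effective resistances. Their logarithmic growth in translation-invariant planar models is classical [Spitzer, 1976]. Benjamini and Kozma [2005] and Alev et al. [2018] bound resistances under isoperimetric assumptions, and Kigami [2020] relates spectral and conformal dimension under regularity assumptions. In our setting the network need not resemble the lattice of solutions: two adjacent solutions may be similar only because of many weak paths through remote nodes. We know of no earlier result that gives a logarithmic bound in this generality.

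*Our main contribution is a sharp limit on the smoothness of every attractive GMRF on a square of solutions.* The ratio of long-range to adjacent variation is $O(\log N)$, whatever the graph. By this measure, no attractive neighborhood structure improves on the two-dimensional model of Salemi et al. by more than a constant factor.

*Our second contribution is a lower bound on simulation effort.* When the ratio is large and the observed spread of the objective is moderate, the number of solutions that must be simulated before the model reports a small expected optimality gap is exponential in the ratio. This holds for every sampling rule.

Section 2 defines the models. Section 3 states the lower bounds, Section 4 examines their tightness in two and three dimensions, and Section 5 summarizes. Proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants that may change from one occurrence to the next.

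## 2 A Class of GMRFs for DOvS

### 2.1 Attractive Precision Matrices

Let $\mathcal X\subset\mathbb Z^d$ be the finite feasible region. The objective function, which is to be minimized, is modeled by $\mathbb Y\sim\mathcal N(\beta_0\mathbf 1,\mathbf Q^{-1})$, indexed by a finite set $U_0\supseteq\mathcal X$. Nodes outside $\mathcal X$ are auxiliary and might, for instance, represent regions. We call the positive-definite matrix $\mathbf Q$, and the field, *attractive* if

$$
Q_{uv}\le 0\quad(u\ne v),\qquad \sum_v Q_{uv}\ge 0\quad(u\in U_0).
$$

We assume neither sparsity nor stationarity. The matrix $\mathbf Q(\boldsymbol\theta)$ of Salemi et al. has diagonal entries $\theta_0>0$ and entries $-\theta_0\theta_j\le0$ between solutions adjacent in coordinate $j$. It is attractive whenever $\sum_j\theta_j\le 1/2$. Positive definiteness permits somewhat larger sums, and Corollary 2 partly addresses matrices with negative row sums.

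Define

$$
R(x,x')=\operatorname{Var}[\mathbb Y(x)-\mathbb Y(x')].
$$

For an attractive field, $R$ is a metric (see Appendix A).

A *square* $\mathcal S\subseteq\mathcal X$ is obtained by letting two coordinates each take $N\ge2$ consecutive values and fixing the others. We identify it with $\{1,\dots,N\}^2$ and set

$$
\varepsilon=\max\{R(x,x'):x,x'\in\mathcal S,\ \|x-x'\|_2=1\},
$$

$$
\sigma^2=\min\{R(x,x'):x,x'\text{ lie on opposite sides of }\mathcal S\}.
$$

The minimum covers both pairs of opposite sides. For a cube we use the same definitions with opposite faces.

The ratio $\sigma^2/\varepsilon$ measures smoothness. It equals $1$ for independent solutions of equal variance. For a continuous field on the unit square sampled on the grid, it has order $N$ under an exponential covariance and $N^2$ under a Gaussian covariance.

### 2.2 Inference

Suppose $n_2\ge1$ distinct solutions, forming a set $\Xi_2$, have been simulated independently. Let $\bar{\mathbf y}$ contain their sample means and let the diagonal matrix $\mathbf D$ contain the precisions of those means, both padded with zeros. The conditional distribution used for inference is normal, with precision $\mathbf Q+\mathbf D$ and mean

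$$
M=(\mathbf Q+\mathbf D)^{-1}(\beta_0\mathbf Q\mathbf 1+\mathbf D\bar{\mathbf y}).\tag{1}
$$

Write $\mathrm E_*$ for expectation under this distribution and $\tilde x\in\Xi_2$ for the sample-best solution. GMIA stops when

$$
\operatorname{CEI}(x)=\mathrm E_*[(\mathbb Y(\tilde x)-\mathbb Y(x))^+]
$$

is below a tolerance $\delta$ for every $x$. The *conditional expected optimality gap* of a solution $\hat x$ is $\mathrm E_*[\mathbb Y(\hat x)-\min_{x\in\mathcal X}\mathbb Y(x)]$.

## 3 Lower Bounds

### 3.1 Smoothness

Appendix A proves the following theorem.

**Theorem 1.** *Let $\mathbf Q$ be attractive. If a square $\mathcal S$ can be covered by $K$ sets of $R$-diameter at most $s$, then*

$$
\sigma^2\le 8s+C\varepsilon\log(eK).
$$

*In particular, $\sigma^2/\varepsilon\le C\log N$.*

The last statement follows by taking $s=0$ and $K=N^2$. It also holds for cubes of any higher dimension, by restriction to a square.

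One consequence is that attractive GMRFs cannot reproduce power-law variograms accurately.

**Corollary 1.** *Let $\mathbf Q$ be attractive and $a,\alpha>0$. If*

$$
a\|x-x'\|_2^\alpha\le R(x,x')\le Da\|x-x'\|_2^\alpha
$$

*throughout a square, then $D\ge c(N-1)^\alpha/\log N$.*

Indeed, $\varepsilon\le Da$ and $\sigma^2\ge a(N-1)^\alpha$. Independent solutions already achieve $D=O(N^\alpha)$, so spatial structure improves this factor only logarithmically.

The row-sum condition can be exchanged for a lower bound on correlations, as shown in Appendix C.

**Corollary 2.** *Let $\mathbf Q$ be positive definite with nonpositive off-diagonal entries. Suppose some node has correlation at least $\kappa>0$ with every solution in a square, and all correlations between opposite sides are at most $1/2$. Then two adjacent solutions have correlation at most $1-c\kappa^4/\log N$.*

**Remark:** The row-sum condition cannot simply be deleted from Theorem 1. Let $W$ be a stationary first-order autoregression with unit variance and lag-one correlation $e^{-1/N}$, and let the $\xi(x)$ be independent $\mathcal N(0,1/N)$ variables. The field $(1+x_1/N)(W(x_2)+\xi(x))$ has nonnegative conditional correlations and $\sigma^2/\varepsilon\ge cN$. It achieves this by making solutions with the same $x_2$ almost perfectly correlated.

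### 3.2 Simulation Effort

Taking $s=\sigma^2/16$ in Theorem 1 shows that a smooth attractive prior has exponentially many substantially different solutions. Appendix B shows that a smaller number of observations cannot resolve them, which gives the next theorem.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $\mathbf Q$ be attractive, and let $\mathcal X$ contain a square with $\sigma^2/\varepsilon\ge1/c$. In the setting of Section 2.2, suppose $\beta_0$ and all sample means lie in an interval of length $\Lambda$. If*

$$
n_2\le\exp(c\sigma^2/\varepsilon),
$$

*then:*

*(i) Every solution has conditional expected optimality gap at least $c\sigma^2/\sqrt\varepsilon-\Lambda$.*

*(ii) With $Z$ standard normal,*

$$
\max_x\operatorname{CEI}(x)\ge \mathrm E[(\sigma Z/23-\Lambda)^+]\ge \sigma/58-\Lambda/2.
$$

The theorem holds for any design points and any numbers of replications, and it applies equally when $\mathbf Q$ has been estimated. If $\Lambda/\sigma$ stays bounded and $\delta/\sigma$ is a small enough constant, then part (ii) prevents GMIA from stopping before it has simulated $\exp(c\sigma^2/\varepsilon)$ solutions.

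This bears on the suggestion of Salemi et al. that GMRF algorithms be applied to discretized continuous problems. Under a continuous covariance function, a fixed design with enough replications makes all conditional variances small, however fine the lattice. For attractive priors with $\varepsilon/\sigma^2\to0$ and bounded $\Lambda/\sigma$, the design size needed for a small expected gap grows exponentially in $\sigma^2/\varepsilon$.

**Remark:** Theorem 2 concerns what the model can certify, and a search may find a good solution much earlier. The theorem gives no information when $\sigma^2/\varepsilon$ is small. Our constants are far from optimized, so the results describe growth rates and do not predict the outcomes of experiments of moderate size.

## 4 Examples

### 4.1 Two Dimensions

The nearest-neighbor model attains the bounds. The proofs for this section are in Appendix C.

**Proposition 1.** *Let $\mathcal X=\{1,\dots,3N\}^2$, let $\mathbf Q=\mathbf Q(\boldsymbol\theta)$ with $\theta_1=\theta_2=1/4$, and let $\mathcal S$ be the central $N\times N$ square. For $x,x'\in\mathcal S$,*

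$$
c\log(1+\|x-x'\|_2)\le\theta_0R(x,x')\le C\log(1+\|x-x'\|_2).
$$

Thus $\sigma^2/\varepsilon\ge c\log N$, so Theorem 1 is sharp in order, as is Corollary 1 for each fixed $\alpha$. The entire feasible region has $9N^2\le\exp(C\sigma^2/\varepsilon)$ solutions. Simulating all of them accurately enough makes every CEI, and the expected gap of $\tilde x$, arbitrarily small. Hence the exponent in Theorem 2 is also sharp up to a constant factor.

### 4.2 Three Dimensions

For $d=3$ and $\theta_1=\theta_2=\theta_3\le1/6$, the nearest-neighbor model has $\sigma^2/\varepsilon<4$ on every cube. To see this, note that $\varepsilon$ is at least the conditional variance $1/\theta_0$. Covariances are nonnegative, and each variance is less than $2/\theta_0$, because simple random walk on $\mathbb Z^3$ makes about $1.52$ expected visits to its starting point.

Other attractive fields come close to the bound in Theorem 1.

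**Proposition 2.** *For all sufficiently large $N$, there is an attractive GMRF with $\mathcal X=\{1,\dots,N\}^3$ for which the whole cube satisfies*

$$
\sigma^2/\varepsilon\ge c\,\frac{\log N}{\log\log N}.
$$

The construction is a multiresolution model. The first two decision variables select a location in an auxiliary planar field, and the third selects the resolution at which that field is averaged.

## 5 Summary

We have shown that every attractive GMRF on a square of side $N$ has smoothness ratio $O(\log N)$. A large ratio forces exponential simulation effort before near-optimality can be certified, unless the observed spread is large. The nearest-neighbor model of Salemi et al. attains both orders in two dimensions. In three dimensions the best ratio is determined up to a factor $\log\log N$. We have not closed that gap, nor decided whether the correlation floor in Corollary 2 can be removed.

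## Appendix

## A Proof of the Smoothness Bound

We construct auxiliary distances under which solutions lie at the centers of balls of small energy. Such balls can be cut off along short curves, and merging these curves contradicts the separation of opposite sides when $\sigma^2$ is too large.

Two ingredients have well-known antecedents. Cutting along level sets of an electrical potential is used by Benjamini and Kozma [2005] and Alev et al. [2018]. Lemma 2 is a discrete length–area argument, in the spirit of the width estimates of Guth [2017], Papasoglu [2020] and Liokumovich et al. [2022].

### A.1 The Electrical Network

Add a ground node $o$ and put $U=U_0\cup\{o\}$. Give distinct $u,v\in U_0$ the conductance $c_{uv}=-Q_{uv}$, and put $c_{uo}=\sum_vQ_{uv}$. Positive definiteness makes this network connected. Define

$$
\mathcal E(f)=\sum_{\{u,v\}}c_{uv}(f(u)-f(v))^2,\qquad G=\mathbf Q^{-1},\qquad g(x)=G(x,x).
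$$

When $f(o)=0$, we have $\mathcal E(f)=f^\top\mathbf Qf$. Thus $R$ is the effective resistance of the network, and so is a metric [Lyons and Peres, 2016]. Cauchy–Schwarz gives

$$
(f(x)-f(y))^2\le R(x,y)\,\mathcal E(f).\tag{2}
$$

For nonempty $A\subseteq U_0$, define the resistance to ground by

$$
1/r(A)=\min\{\mathcal E(f):f=1\text{ on }A,\ f(o)=0\}.
$$

Put $r(A)=0$ if $o\in A$. Enlarging $A$ cannot increase $r(A)$.

**Lemma 1.** *Let $A\subseteq U$ be nonempty.*

*(i) If $o\notin A$, then $r(A)\ge\min_{y,z\in A}G(y,z)$.*

*(ii) If $y,z\in A\cap U_0$, then $R(y,z)\le2g(y)+2g(z)-4r(A)$.*

*(iii) For every $w>0$ there is $\varphi:U\to[0,1]$ with $\varphi=1$ on $A$, $\mathcal E(\varphi)\le1/w$, and $r(\{\varphi>0\})\ge r(A)-w$.*

*Proof.* Write $r=r(A)$. If $r=0$, part (ii) is immediate. If $r\le w$, part (iii) holds with $\varphi\equiv1$.

For $r>0$, let $h$ be the minimizer defining $r$, so that $0\le h\le1$, and put $\psi=rh$. The vector $\mu=\mathbf Q\psi$ vanishes outside $A$. It is nonnegative on $A$, where $\psi$ is maximal, and its sum is $h^\top\mathbf Q\psi=1$. Hence $r=\sum_{z\in A}G(y,z)\mu(z)$ for $y\in A$, which proves (i).

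Part (ii) follows from Cauchy–Schwarz:

$$
4=(h(y)+h(z))^2\le\frac{\operatorname{Var}[\mathbb Y(y)+\mathbb Y(z)]}{r}
=\frac{2g(y)+2g(z)-R(y,z)}{r}.
$$

For (iii), suppose $r>w$. For $0\le a<b\le r$, put $f_{a,b}=\min\{(\psi-a)^+,b-a\}$. Its increments have the same signs as those of $\psi$ and are no larger in absolute value, so

$$
\mathcal E(f_{a,b})\le f_{a,b}^\top\mathbf Q\psi=b-a.
$$

Take $\varphi=f_{r-w,r}/w$. The function $f_{0,r-w}/(r-w)$ equals $1$ on $\{\varphi>0\}$, vanishes at $o$, and has energy at most $1/(r-w)$. ∎

### A.2 Balls of Small Energy

Call two points of $\mathcal S$ *linked* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Linked points satisfy $R\le2\varepsilon$. Paths and connectedness in $\mathcal S$ always refer to these links, not to the edges of the network.

For a pseudometric $\rho$ on $U$, write $B(x,a)=\{u\in U:\rho(x,u)<a\}$ and define the measure

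$$
\nu(A)=2\varepsilon\sum_{u\in A}\sum_{v\in U}c_{uv}\rho(u,v)^2.
$$

Fix $\gamma=10^{-3}$.

**Lemma 2.** *Suppose $p\in\mathcal S$ and $\nu(B(p,2))\le\gamma$. Then for some $\tau\in[1/2,1)$ the set*

$$
F_\tau=\{x\in\mathcal S:\rho(p,x)\le\tau<\rho(p,x')\text{ for some }x'\text{ linked to }x\}
$$

*does not contain $p$, and each of its connected subsets has $\rho$-diameter at most $0.1$.*

*Proof.* For $x\in\mathcal S\cap B(p,1)$, let $\lambda(x)$ be the largest $\rho$-length of a link at $x$. For $0<a\le\lambda(x)$, apply (2) across that link to $f=\min\{\rho(x,\cdot),a\}$. Since $f$ is $1$-Lipschitz for $\rho$ and constant outside $B(x,a)$,

$$
a^2\le\nu(B(x,a)).\tag{3}
$$

Taking $a=\min\{\lambda(x),1\}$ shows that $\lambda(x)\le\sqrt\gamma$. In particular, $p\notin F_\tau$ for $\tau\ge1/2$.

Go through these points $x$ with $\lambda(x)>0$ in decreasing order of $\lambda$. Select $B(x,\lambda(x))$ whenever it is disjoint from all balls already selected. Denote the selected centers and radii by $x_i$ and $\lambda_i$. The selected balls lie in $B(p,2)$, so (3) gives $\sum_i\lambda_i^2\le\gamma$.

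Each point considered has a ball meeting a selected ball of at least its own radius. It therefore lies, together with all points linked to it, in one of the sets $B_i=\{u:\rho(x_i,u)\le3\lambda_i\}$. If the point belongs to $F_\tau$, this index satisfies

$$
|\rho(p,x_i)-\tau|\le3\lambda_i.\tag{4}
$$

A path in $F_\tau$ thus gives a chain of intersecting sets $B_i$ satisfying (4). After repetitions are removed, the distance between its endpoints is at most the sum of $6\lambda_i$ over indices satisfying (4). The average of this sum over $\tau\in[1/2,1)$ is at most $72\sum_i\lambda_i^2<0.1$. ∎

Now fix the cover in Theorem 1 and put

$$
w=8192\,\varepsilon/\gamma,\qquad \Delta=s/2+(1+\log_{32}K)w,\qquad \Omega_t=\{x\in\mathcal S:g(x)\ge t\}.
$$

**Lemma 3.** *For every real $t$ there are pseudometrics $\rho_0,\rho_1,\dots$ on $U$ with $\rho_k\ge4\rho_{k+1}$, and a nonnegative integer $k(p)$ for each $p\in\Omega_t$, such that*

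$$
r(B_{k(p)}(p,2))\ge t-\Delta,\qquad \nu_{k(p)}(B_{k(p)}(p,2))\le\gamma.
$$

*Here $B_k$ and $\nu_k$ are defined from $\rho_k$.*

*Proof.* We may assume $\Omega_t\ne\emptyset$. We build a collection of functions $\varphi:U\to[0,1]$, each assigned a level. A function of level $k$ will satisfy

$$
\mathcal E(\varphi)\le1/w,\qquad r(\{\varphi>0\})\ge t-s/2-(k+1)w.\tag{5}
$$

If $A$ is a nonempty intersection of $\Omega_t$ with a set in the cover, then for $y,z\in A$,

$$
G(y,z)=\tfrac12\big(g(y)+g(z)-R(y,z)\big)\ge t-s/2.
$$

Lemma 1(i) and (iii) give a level-zero function equal to $1$ on $A$. We start with these functions, of which there are at most $K$.

Given the current collection, define

$$
\rho_k(u,v)=\max_{i\ge k}\ \max_{\varphi\text{ of level }i}4^{i-k+1}|\varphi(u)-\varphi(v)|,
$$

with an empty maximum equal to zero. Then $\rho_k\ge4\rho_{k+1}$. Let $k(p)$ be the highest level of a function with $\varphi(p)\ge1/2$. For that function,

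$$
B_{k(p)}(p,2)\subseteq\{\varphi>0\}.\tag{6}
$$

Suppose some $p\in\Omega_t$, with $k=k(p)$, has $\nu_k(B_k(p,2))>\gamma$. Apply Lemma 1(iii) to $A=B_k(p,2)$ and add the resulting function at level $k+1$. By (6), it satisfies (5). We call $A$ its *core*. Update the pseudometrics and the levels $k(p)$, and repeat while such a point exists.

The cores of functions of the same level $k+1$ are disjoint. Indeed, let $\varphi$ be one such function, and let $p'$ be the center used for a later one. At that later time $k(p')=k$, so $\varphi(p')<1/2$. Also $\rho_k(u,v)\ge16|\varphi(u)-\varphi(v)|$. Hence $\varphi<5/8$ on the later core, whereas $\varphi=1$ on its own core.

Let $m_k$ be the number of level-$k$ functions at any stage, and put $m_*=\max_k32^km_k$. Adding functions can only increase $\nu_k$, so each core of level $k+1$ still has $\nu_k$-measure greater than $\gamma$. Therefore

$$
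\gamma m_{k+1}\le\nu_k(U)
\le\frac{4\varepsilon}{w}\sum_{i\ge k}16^{i-k+1}m_i
\le\frac{128\varepsilon}{w}\,32^{-k}m_*.
$$

By the choice of $w$, we get $32^{k+1}m_{k+1}\le m_*/2$ for all $k\ge0$. It follows that $m_*=m_0\le K$.

Thus $m_k\le K32^{-k}$ at every stage. The procedure terminates, and no level exceeds $\log_{32}K$. The first claimed inequality follows from (5) and (6), and the second from termination. ∎

### A.3 Merging the Cuts

For $H\subseteq\mathcal S$, let $\partial H$ be the set of points of $H$ linked to $\mathcal S\setminus H$. We use two standard facts about the triangulated square.

First, by the Hex theorem [Gale, 1979], exactly one of the following holds for any subset: it contains a left–right path, or its complement contains a top–bottom path. The same is true with the directions exchanged.

Second, if $H$ and its complement are nonempty and connected, then $\partial H$ is connected; compare Timár [2013]. Otherwise, split $\partial H$ into two parts with no link between them, and consider the links from the first part to the complement. Each triangle contains an even number of these links, and hence so does each cycle. But some cycle crosses between $H$ and its complement exactly once at each part, a contradiction.

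Call a nonempty connected set $\Gamma$ *tame* if it does not meet two opposite sides. By the Hex theorem, exactly one component of $\mathcal S\setminus\Gamma$ meets all four sides. Let $\operatorname{hull}(\Gamma)$ be the complement of that component, and call any such hull a *disc*. A disc is connected, since every other component of $\mathcal S\setminus\Gamma$ is linked to $\Gamma$. The definitions and the two facts give the following properties of $H=\operatorname{hull}(\Gamma)$.

1. The disc $H$ is tame, $\partial H$ is a nonempty connected subset of $\Gamma$, and $H=\operatorname{hull}(\partial H)$.
2. The hull of every nonempty connected subset of $H$ is contained in $H$.
3. A connected set that meets both $H$ and its complement meets $\partial H$.

*Proof of Theorem 1.* It suffices to show that $\sigma^2\le16\Delta$. Suppose instead that $\sigma^2>16\Delta$, and consider the statement

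> $P(t)$: Every point of $\Omega_t$ lies in a disc whose boundary avoids $\Omega_t$ and has $R$-diameter at most $4\Delta$.

It holds vacuously for large $t$. It fails when $\Omega_t=\mathcal S$, because boundaries of discs are nonempty. We obtain a contradiction by proving that $P(t+\Delta)$ implies $P(t)$.

Assume $P(t+\Delta)$ and apply Lemma 3 at $t$. Call a set $A$ *admissible* if $r(A)\ge t-\Delta$. Nonempty subsets of admissible sets are admissible.

*Step 1: Connected admissible subsets of $\mathcal S$ are tame.* Suppose such a set $\Gamma$ meets two opposite sides, and let $a\in\Gamma$ lie on one of them. We claim that $\Gamma$ contains a point outside $\Omega_{t+\Delta}$ within $R$-distance $4\Delta$ of that side.

If $a\notin\Omega_{t+\Delta}$, use $a$. Otherwise take the disc containing $a$ supplied by $P(t+\Delta)$. Both $\Gamma$ and the side meet this disc and its complement, so both meet its boundary. This proves the claim.

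Apply the claim to both sides. By Lemma 1(ii), the two resulting points are at $R$-distance at most $4(t+\Delta)-4(t-\Delta)=8\Delta$. The triangle inequality now gives $\sigma^2\le16\Delta$, contrary to assumption.

*Step 2: A disc around each point.* Let $p\in\Omega_t$ and $k=k(p)$. Choose $\tau$ from Lemma 2 for $\rho_k$. The component of $p$ in $\{x\in\mathcal S:\rho_k(p,x)\le\tau\}$ is admissible, and hence tame. Denote its hull by $H_p$.

The boundary $\partial H_p$ is a connected subset of $F_\tau$, so its $\rho_k$-diameter is at most $0.1$. Moreover, $H_p$ contains all points linked to $p$, and every connected set through $p$ of $\rho_k$-diameter at most $0.2$.

*Step 3: Induction on the level.* Put $E_k=\{p\in\Omega_t:k(p)<k\}$. Let $\mathcal D_k$ consist of the discs whose boundaries are admissible, avoid $E_k$, and have $\rho_k$-diameter at most $0.2$. We prove that

> every $q\in E_k$ lies in a disc $O_q\in\mathcal D_k$ whose boundary has $\rho_k$-diameter at most $0.05$.

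This is vacuous for $k=0$. Assume it for $k$, and let $k(p)=k$. We first find $H'_p\in\mathcal D_k$ containing $H_p$.

Consider the discs $O_q$ for $q\in\partial H_p\cap E_k$. If some $\partial O_q$ misses $\partial H_p$, then $\partial H_p\subseteq O_q$ by property 3. Hence $H_p\subseteq O_q$, and we take $H'_p=O_q$.

Otherwise the set

$$
\Gamma=\partial H_p\ \cup\bigcup_{q\in\partial H_p\cap E_k}\partial O_q
$$

is connected and has $\rho_k$-diameter at most $0.1+2(0.05)=0.2$. It lies in $B_k(p,2)$, so it is admissible and tame. Put $H'_p=\operatorname{hull}(\Gamma)$. This disc contains $H_p$ and all these $O_q$, and its boundary lies in $\Gamma$. Any $q\in\Gamma\cap E_k$ belongs to $\partial H_p$ and to $O_q\setminus\partial O_q$. All points linked to it therefore lie in $H'_p$, so $q\notin\partial H'_p$. Thus $H'_p\in\mathcal D_k$.

Every point of $E_{k+1}$ now lies in a member of $\mathcal D_k$, and hence in a member $H$ that is maximal under inclusion. Suppose $\partial H$ contains some $p\in\Omega_t$ with $k(p)=k$. Step 2 gives $\partial H\subseteq H_p$, so $H\subseteq H_p\subseteq H'_p$. The first inclusion is strict, because $H_p$ contains every point linked to $p$ and $H$ does not. This contradicts maximality.

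Therefore $\partial H$ avoids $E_{k+1}$. Its $\rho_{k+1}$-diameter is at most $0.2/4=0.05$, which completes the induction.

*Step 4: Conclusion.* For large $k$ we have $E_k=\Omega_t$. Every point of $\Omega_t$ then lies in a disc with an admissible boundary on which $g<t$. By Lemma 1(ii), this boundary has $R$-diameter at most $4t-4(t-\Delta)=4\Delta$. This is $P(t)$. ∎

## B Proof of the Effort Bound

We use two facts from Lyons and Peres [2016]. A network can be reduced to any subset of its nodes without changing their effective resistances. A connected network with $K$ nodes satisfies Foster's identity $\sum_{\{x,y\}}c_{xy}R(x,y)=K-1$.

**Lemma 4.** *Let $\mathbf Q$ be attractive, and let $T\subseteq U_0$ consist of $K\ge2$ nodes at pairwise $R$-distance at least $a>0$. If $A\subseteq U_0$ and $|A|\le K/4-1/2$, then some $x\in T$ satisfies $\operatorname{Var}[\mathbb Y(x)\mid\mathbb Y_A]\ge a/16$.*

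*Proof.* Let $L$ be the Laplacian of the network reduced to $T$. Foster's identity gives $\operatorname{tr}L\le2(K-1)/a$. At least half of its $K-1$ positive eigenvalues are therefore at most $4/a$.

For vectors $v$ whose entries sum to zero,

$$
\operatorname{Var}[v^\top\mathbb Y_T]=-\tfrac12\sum_{x,y}v_xv_yR(x,y)=v^\top L^+v,
$$

where $L^+$ is the pseudoinverse. This variance is thus at least $a\|v\|_2^2/4$ on a subspace of dimension at least $(K-1)/2$.

Requiring $v^\top\mathbb Y_T$ to be uncorrelated with $\mathbb Y_A$ imposes at most $|A|$ linear constraints. It leaves a subspace of dimension at least $K/4$, on which conditioning does not change the variance. The conditional covariance of $\mathbb Y_T$ therefore has trace at least $Ka/16$. ∎

*Proof of Theorem 2.* Let $T\subseteq\mathcal S$ be a maximal set with pairwise $R$-distances at least $\sigma^2/32$, and put $K=|T|$. The $R$-balls of that radius about $T$ cover $\mathcal S$ and have diameter at most $\sigma^2/16$. Theorem 1 gives

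$$
K\ge\exp\!\left(\frac{\sigma^2}{2C\varepsilon}-1\right).
$$

For small enough $c$, the hypotheses imply that $m=\lfloor K/8\rfloor\ge\exp(c\sigma^2/\varepsilon)\ge n_2$. Repeated use of Lemma 4 gives $x_1,\dots,x_m\in T$ with

$$
\operatorname{Var}[\mathbb Y(x_i)\mid\mathbb Y_{\Xi_2},\mathbb Y(x_1),\dots,\mathbb Y(x_{i-1})]\ge\sigma^2/512.
$$

Noisy observations leave at least as much variance as exact ones. Under the distribution in Section 2.2, the difference between any two of $\mathbb Y(\tilde x),\mathbb Y(x_1),\dots,\mathbb Y(x_m)$ consequently has standard deviation at least $\sigma/23$.

The entries of $(\mathbf Q+\mathbf D)^{-1}$, $\mathbf Q\mathbf 1$ and $\mathbf D$ are nonnegative. Equation (1) therefore expresses each conditional mean as a convex combination of $\beta_0$ and the sample means. Any two conditional means differ by at most $\Lambda$.

Sudakov's inequality states that $m$ centered jointly Gaussian variables, whose pairwise differences have standard deviation at least $b$, have expected maximum at least $cb\sqrt{\log m}$ [Ledoux and Talagrand, 1991]. Hence, for every $\hat x$,

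$$
\mathrm E_*\Big[\mathbb Y(\hat x)-\min_{x\in\mathcal X}\mathbb Y(x)\Big]
\ge\mathrm E_*\max_i\big(M(x_i)-\mathbb Y(x_i)\big)-\Lambda
\ge\frac{c\sigma^2}{\sqrt\varepsilon}-\Lambda,
$$

after decreasing $c$. This proves (i).

The expected positive part of a normal variable increases with its mean and its variance, so $\operatorname{CEI}(x_1)\ge\mathrm E[(\sigma Z/23-\Lambda)^+]$. This is at least $\mathrm E[(\sigma Z/23-\Lambda)\mathbf 1\{Z>0\}]\ge\sigma/58-\Lambda/2$, proving (ii). ∎

## C Correlations and Examples

*Proof of Corollary 2.* Center the field and rescale it to unit variances, which preserves the signs of $\mathbf Q$. Let $x_0$ be the given node, and discard the components of the graph that do not contain it. Then $h=\mathbf Q^{-1}\mathbf e_{x_0}$ is positive, and $\kappa\le h\le1$ on $\mathcal S$.

The field $\mathbb Y/h$ has precision entries $h(u)Q_{uv}h(v)$ and row sums $h(u)\mathbf 1\{u=x_0\}$, so it is attractive. If $x,y\in\mathcal S$ have correlation $1-\eta$, then for this field

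$$
R(x,y)=\left(\frac1{h(x)}-\frac1{h(y)}\right)^2+\frac{2\eta}{h(x)h(y)}.
$$

Cauchy–Schwarz gives $(h(x)-h(y))^2\le2\eta$, so $2\eta\le R(x,y)\le4\eta/\kappa^4$. In particular $\sigma^2\ge1$, and Theorem 1 gives the result. ∎

For the examples we use the classical estimate that $\mathbb Z^2$ with unit conductances has resistance

$$
R_0(u,v)=\pi^{-1}\log(1+\|u-v\|_2)+O(1),\tag{7}
$$

and that resistances in increasing finite boxes converge to $R_0$ [Spitzer, 1976, Lyons and Peres, 2016]. Below, $|\cdot|$ is the maximum norm.

*Proof of Proposition 1.* The network is $\mathbb Z^2$ with conductances $\theta_0/4$ and all points outside $\mathcal X$ identified with the ground. Identification decreases resistance, so (7) gives the upper bound.

For the lower bound, let $\ell=|x-x'|\ge1$ and take

$$
f(u)=\big(\log(1+\ell)-\log(1+|u-x|)\big)^+.
$$

This function vanishes outside $\mathcal X$, has $f(x)-f(x')=\log(1+\ell)$, and has energy at most $C\theta_0\log(1+\ell)$. Apply (2). ∎

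*Proof of Proposition 2.* Let $L$ be the largest integer with $(10L)^{2L+2}\le N$, and put $b=10L$. For large $N$,

$$
L\ge4,\qquad L\ge c\log N/\log\log N,\qquad \log N\le CL\log b.
$$

Take a finite box in $\mathbb Z^2$, called the base, large enough that its unit-conductance resistances satisfy (7) on $[0,2N]^2$. Give its edges conductance $\log b$, and designate one base node as the ground.

For $1\le k\le L$ and $z\in b^k\mathbb Z^2\cap[0,N]^2$, add a region node $(k,z)$. Join it to every point of the patch $z+\{0,\dots,b^{k-1}-1\}^2$, using equal conductances that sum to $1$. Finally, attach each solution $x\in\{1,\dots,N\}^3$ by a unit conductance to the region node with

$$
k=\lceil Lx_3/N\rceil,\qquad z=b^k\big(\lfloor x_1/b^k\rfloor,\lfloor x_2/b^k\rfloor\big).
$$

This network defines an attractive GMRF.

*Adjacent solutions.* Their region nodes have levels $k$ and $k'$ with $k\le k'\le k+1$. The two patches have sides at least $b^{k-1}$, and their union has diameter at most $Cb^{k+1}$. Let $\mu,\mu'$ be their uniform distributions. In the base with unit conductances, the minimum energy of a flow from $\mu$ to $\mu'$ is

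$$
\bar R(\mu,\mu')-\tfrac12\bar R(\mu,\mu)-\tfrac12\bar R(\mu',\mu'),
$$

where $\bar R$ is the average base resistance between independent points with the indicated distributions. The average of $\log(1+\|u-v\|_2)$ over a patch of side $a$ is at least $\log a-C$. By (7), the flow energy is at most $C\log b$.

With the actual base conductances this energy is at most $C$. Extending the flow uniformly to the region nodes, and then to the solutions, adds at most $4$. Since resistance is the minimum energy of a unit flow, $\varepsilon\le C$.

*Opposite faces.* Let the two solutions have region nodes $(k,z)$ and $(k',z')$, with $k\le k'$. Define a test function on base nodes and region nodes by

$$
f(u)=\log\min\{4N,\max(|u-z|,b^k)\},
$$

$$
f(j,y)=\log\max\{|y-z|,b^{j-1},b^k\}.
$$

Give each solution the value of its region node.

We have $f(k,z)=k\log b$. If the faces are opposite in one of the first two coordinates, then $|z-z'|\ge N-b^L\ge b^{2L}$. If they are opposite in the third, then $k=1$ and $k'=L$. In both cases the values at the two solutions differ by at least $(L/2)\log b$.

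The base contributes at most $C\log b\log N$ to $\mathcal E(f)$. A region node contributes the average squared difference between its value and the values on its patch.

Fix a level $j$ and put $a=b^{j-1}$. If $|y-z|\ge2a$, node $(j,y)$ contributes at most $4a^2/|y-z|^2$. If $|y-z|<2a$, the difference at a patch point $u$ is at most

$$
C+\log^+\!\big(a/\max\{|u-z|,1\}\big),
$$

and the square of this expression has average at most $C$ over the patch.

The level-$j$ nodes have spacing $ba$. At most one lies at distance less than $ba/2$ from $z$, and it contributes at most $C$. The others together contribute at most $Cb^{-2}\log N$. Summing over levels gives

$$
\mathcal E(f)\le C\big(\log b\log N+L+Lb^{-2}\log N\big)\le CL(\log b)^2.
$$

By (2), $\sigma^2\ge cL$. Together with $\varepsilon\le C$, this proves the proposition. ∎
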